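# Batch Range-Summable Random Variables for Norm Estimation over Intervals and Boxes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A range-summable generator lets a sketch add a whole interval to one counter quickly. The interval still has to be added to every counter, so the update time grows with the size of the sketch. We remove this cost for all frequency moments $F_p$. We consider signed integer updates on a domain of side $N$, where the total absolute weight and the inverse accuracy $1/\epsilon$ are at most $N$. We prove that: (a) Nisan's generator over a prime field of size $W$ fools all product tests with error $O(\log N/W)$, and it hashes $t$ intervals into $W$ buckets in time $O((t+W)\log N)$; (b) for fixed $0<p<2$, $F_p$ can be estimated within a factor $1\pm\epsilon$ using $O(\epsilon^{-2}+\log^2N)$ words and $O(\log^2N)$ time per interval, and for $N^{-0.49}\le\epsilon\le1/\log N$ this space is optimal even for point updates; (c) for fixed $p\ge0$ and fixed dimension $d$, box updates take time $(\log N)^{d+O(1)}$, in space within polylogarithmic factors of the best known for point updates.

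## 1. INTRODUCTION

Spatial data, histograms and distribution functions reach a sketch as intervals or boxes. Feigenbaum et al. [9] introduced range-summable random variables for such inputs. Rusu and Dobra [23] studied which generating schemes make them practical. They argued that an interval should be sketched directly, because mapping it to a set of dyadic points can cost much more memory for the same error.

This line of work [5, 9, 11, 18, 19, 23] reduces the time to update *one counter*. A sketch with relative error $\epsilon$ has about $\epsilon^{-2}$ counters. For point updates, hashing avoids visiting all of them, and Kane, Nelson, Porat and Woodruff [16] obtained optimal space together with polylogarithmic update time for $0<p<2$. A long interval, however, hits every bucket of a hash table. For the $L^1$ norm, dyadic simulation [11, 18] spends $O(\epsilon^{-2}\log N)$ time per interval. For boxes, the general algorithms of Tirthapura and Woodruff [24] take time polynomial in $1/\epsilon$, and polynomial in $N$ when $p>2$. Polylogarithmic update time was known in special cases: for $p=2$, where one can sketch in the Haar basis [7], and for $F_0$ of intervals without deletions [21].

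Our approach is to collect as many updates as there are counters and to sum them together, sharing the work. The contributions are:

- We give an analysis of Nisan's generator [20] with very short blocks. Its error against product tests is inversely *linear* in the number $W$ of block values (Theorem 1). Hence $W$ can be as small as the sketch, and a table indexed by all block values can be carried down the dyadic tree (Theorem 2).

- For fixed $0<p<2$, we estimate $F_p$ under interval updates with $O(\epsilon^{-2}+\log^2N)$ words and $O(\log^2N)$ worst-case update time (Theorem 4). For $N^{-0.49}\le\epsilon\le1/\log N$, the space matches the lower bound of $\Omega(\epsilon^{-2}\log N)$ bits for point updates [17].

- We show that hash tables with Reed-Muller (RM7) signs can be range-summed in batches over boxes (Theorem 3). For all fixed $p\ge0$ and $d$, this gives update time $(\log N)^{d+O(1)}$. Up to polylogarithmic factors, the space is $\epsilon^{-2}$ for $p\le2$ and $\epsilon^{-2}N^{d(1-2/p)}$ for $p>2$ (Theorem 5).

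Section 2 fixes the model in which these bounds hold. Section 3 presents the two generating schemes, and Section 4 their summation algorithms. Section 5 builds and analyzes the sketches. Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Random Sketches

Let $N$ be a power of two and $\lambda=\log_2N$. A frequency vector $f$ on $\{0,\dots,N-1\}^d$ starts at zero. An update adds an integer $\delta$, of either sign, to all coordinates in an axis-parallel box. The stream does not depend on the random choices of the sketch. We want to estimate
$$F_p=\sum_{x:f_x\ne0}|f_x|^p .$$

We assume that $\sum|\delta|\le N$, that $1/\epsilon\le N$, and that $N$ exceeds a suitable constant. Enlarging the domain achieves all three. Time is counted in arithmetic operations on words of $O(\lambda)$ bits. Implied constants may depend on $p$ and $d$.

### 2.2 Abstract Algebra

For a prime $W$, a *random affine permutation* of $GF(W)$ is a map $\pi(u)=\alpha u+\beta$, with $\alpha\ne0$ and $\beta$ uniform. It sends any two distinct elements to a uniform pair of distinct elements.

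On $GF(2)^n$, a random affine map has pairwise independent uniform values. For a random polynomial $q$ of degree at most two, the signs $(-1)^{q(x)}$ are 7-wise independent; this is the RM7 scheme. We use the following form of the standard evaluation of quadratic sums.

**Proposition 1.** *Let $q$ have degree at most two, and let $B_0$ be a subspace of $GF(2)^n$. In time $n^{O(1)}$ one can find an integer $\gamma>0$, an affine subspace $Z$ (possibly empty), and a polynomial $q'$ of degree at most two such that*
$$\sum_{u\in B_0}(-1)^{q(x+u)}=\gamma\,\mathbf 1_Z(x)\,(-1)^{q'(x)}\qquad\text{for all }x.$$

*Proof.* Choose a basis of $B_0$ that puts the alternating form of $q$ in normal form. In these coordinates,
$$q(x+u)=q(x)+\sum_{k\le r}u_{2k-1}u_{2k}+\sum_ku_kL_k(x),$$
with each $L_k$ affine. Summing over the $k$th pair of variables gives $2(-1)^{L_{2k-1}(x)L_{2k}(x)}$. Summing over an unpaired variable gives $2\cdot\mathbf 1[L_k(x)=0]$. ∎

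### 2.3 Dyadic Intervals

In the dyadic tree over $[0,2^n)$, node $(\ell,a)$ is the interval $[a2^{n-\ell},(a+1)2^{n-\ell})$. Its depth is $\ell$ and its height is $n-\ell$. Every interval is a difference of two prefixes. The prefix $[0,b)$ contains node $(\ell,a)$ exactly when $a<b_\ell$, where $b_\ell=\lfloor b/2^{n-\ell}\rfloor$.

A dyadic box is a product of dyadic intervals, and its *shape* is the list of their lengths. There are $(\lambda+1)^d$ shapes. Every box splits into dyadic boxes, at most $2^d$ of each shape. When points are written in binary, the dyadic boxes of one shape are the cosets of one subspace of $GF(2)^{d\lambda}$.

## 3. GENERATING SCHEMES

### 3.1 Nisan's Scheme with Short Blocks

Fix a prime $W$. The seed consists of a uniform $u_{0,0}\in GF(W)$ and independent random affine permutations $\pi_1,\dots,\pi_n$. Each node of the dyadic tree receives a *state*:
$$u_{\ell,2a}=u_{\ell-1,a},\qquad u_{\ell,2a+1}=\pi_\ell(u_{\ell-1,a}). \tag{1}$$
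The generated value at $x\in[0,2^n)$ is $h(x)=u_{n,x}$.

This is Nisan's generator [20]. Streaming algorithms usually take a block at least as long as a counter [11, 15], which makes $W$ polynomial in $N$. We need $W$ close to $\epsilon^{-2}$, with an error close to $\epsilon^2$.

The tests in the next theorem are the Fourier shapes of Gopalan, Kane and Meka [12]. Charging the error to a total variance is related to their analysis and to the weight argument of [4]. What we need in addition is the rate $1/W$.

**Theorem 1.** *For arbitrary functions $g_x:GF(W)\to\{z\in\mathbb C:|z|\le1\}$, with means $\bar g_x$,*
$$\Big|E\prod_{x<2^n}g_x(h(x))-\prod_{x<2^n}\bar g_x\Big|\le\frac{40n}{W-1}. \tag{2}$$

*Proof.* Let $G_{\ell,a}(u)$ be the product of $g_x(h(x))$ over the leaves below $(\ell,a)$, when that node is given state $u$. This function depends only on $\pi_{\ell+1},\dots,\pi_n$ and has modulus at most 1. Let $\mu_{\ell,a}$ be its mean over $u$, and put $P_\ell=\prod_a\mu_{\ell,a}$. The two terms in (2) are $EP_0$ and $P_n$. It is therefore enough to fix $\pi_{\ell+1},\dots,\pi_n$ and prove
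$$|E_{\pi_\ell}P_{\ell-1}-P_\ell|\le40/(W-1).$$

For a node $a$ of depth $\ell-1$, put
$$A_a=G_{\ell,2a}-\mu_{\ell,2a},\qquad B_a=G_{\ell,2a+1}-\mu_{\ell,2a+1},\qquad c_a=\mu_{\ell,2a}\mu_{\ell,2a+1},$$
and let $v_a=1-|c_a|^2$. Since $\pi_\ell$ is a bijection,
$$\mu_{\ell-1,a}=c_a+X_a,\qquad X_a=\frac1W\sum_uA_a(u)B_a(\pi_\ell(u)).$$
Clearly $EX_a=0$.

Write $\|\cdot\|^2$ for the mean square over $GF(W)$. The expectation of $B_a(\pi_\ell(u))\overline{B_a(\pi_\ell(u'))}$ is $\|B_a\|^2$ if $u=u'$, and $-\|B_a\|^2/(W-1)$ otherwise. Using $\sum_uA_a(u)=0$, we get
$$E|X_a|^2=\frac{\|A_a\|^2\|B_a\|^2}{W-1}\le\frac{v_a^2}{W-1}.$$
The inequality holds because $\|A_a\|^2\le1-|\mu_{\ell,2a}|^2\le v_a$, and similarly for $B_a$.

Let $V=\sum_av_a$ and $Z=\sum_a|X_a|$. If $V=0$ there is nothing to prove. Otherwise Minkowski's inequality gives
$$E(Z/V)^2\le1/(W-1). \tag{3}$$

Consider $Q(\theta)=\prod_a(c_a+\theta X_a)$ for $0\le\theta\le1$. We have $Q(0)=P_\ell$, $Q(1)=P_{\ell-1}$ and $EQ'(0)=0$. Each factor has modulus at most $\exp(-v_a/2+\theta|X_a|)$. Hence the product with one or two factors omitted has modulus at most $\exp(1-V/2+\theta Z)$.

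Let $R=Q(1)-Q(0)-Q'(0)$. If $Z\le V/4$, Taylor's formula gives
$$|R|\le\tfrac12Z^2e^{1-V/4}\le12(Z/V)^2.$$
If $Z>V/4$, then $|Q(0)|,|Q(1)|\le1$ gives
$$|R|\le2+Ze^{1-V/2}\le2+2Z/V\le40(Z/V)^2.$$
Taking expectations and applying (3) finishes the proof. ∎

The order $1/W$ cannot be improved. For $n=2$, the test $\exp\big(2\pi i(h(0)-h(1)-h(2)+h(3))/W\big)$ has expectation $1/(W-1)$, whereas independent values give zero.

### 3.2 Reed-Muller Rows

For boxes we use rows of the hash-based sketch of [6], with specific hash functions. Let $W=2^w$. Choose independently a random affine map $h:GF(2)^n\to GF(2)^w$ and RM7 signs $\xi_x=(-1)^{q(x)}$. The *row* of a real vector $r$ is the table
$$Y[c]=\sum_{x:h(x)=c}\xi_xr_x .$$
Its estimate of $r_x$ is $\xi_xY[h(x)]=r_x+e(x)$, where $e(x)$ is the error.

**Proposition 2.** *The errors $e(x)$ have mean zero. Their covariance matrix has operator norm at most $2\|r\|_2^2/W$.*

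*Proof.* We have $e(x)=\sum_{y\ne x}\xi_x\xi_yr_y\mathbf 1[h(y)=h(x)]$. Four-wise independence of the signs gives $Ee(x)=0$, $Ee(x)^2=(\|r\|_2^2-r_x^2)/W$, and $Ee(x)e(y)=r_xr_y/W$ for $x\ne y$. Thus the covariance matrix is at most $(\|r\|_2^2I+rr^T)/W$ in the positive semidefinite order. ∎

## 4. FAST RANGE-SUMMABLE SCHEMES

The usual definition of range-summation [5, 23] concerns one range and one counter. We need a version for many of each.

**Definition 1 (batch range-summation).** *A scheme with $W$ buckets is batch range-summable if the total contribution of $t$ weighted ranges to every bucket can be computed in time $(t+W)$ times a polylogarithmic factor.*

With a buffer of $\Theta(W)$ updates, the amortized update time is this polylogarithmic factor. The bound becomes worst-case if one buffer is processed gradually while a second one fills. Buffering was used in this way for point updates in [16].

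### 4.1 Nisan's Scheme

Two nodes of the same depth with the same state generate identical values below them. Their weights can therefore be merged. For a list of prefixes $[0,b)$ with weights $\delta$, define
$$T_\ell[u]=\sum_{(b,\delta)}\delta\cdot\#\{a<b_\ell:u_{\ell,a}=u\}.$$
The table $T_n$ holds the bucket totals under $h$.

**Theorem 2.** *For $t$ prefixes, Algorithm 1 produces $T_0,\dots,T_n$ in turn, using $O((t+W)n)$ operations and $O(t+W)$ words besides the seed.*

**Algorithm 1** BatchPrefixes

```
1. T ← 0
2. for each (b, δ):
       if b = 2^n, add δ to T[u_{0,0}] and discard the pair
       otherwise, cur(b) ← u_{0,0}
3. for ℓ = 1, ..., n:
4.     T' ← T
5.     for each u, add T[u] to T'[π_ℓ(u)]
6.     for each (b, δ) with b_ℓ odd:
7.         add δ to T'[cur(b)];  cur(b) ← π_ℓ(cur(b))
8.     T ← T'
```

*Proof.* We claim that after round $\ell$ we have $T=T_\ell$, and $\mathrm{cur}(b)=u_{\ell,b_\ell}$ for each remaining pair. This holds for $\ell=0$. By (1), lines 4 and 5 count the left and right children of the nodes counted in $T_{\ell-1}$. A prefix contains one further node of depth $\ell$ exactly when $b_\ell$ is odd. That node is the left child of $(\ell-1,b_{\ell-1})$, and line 7 counts it. Each round takes $O(t+W)$ operations. ∎

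**Example 1.** Let $W=5$, $u_{0,0}=1$, and let $\pi_1,\pi_2,\pi_3$ be $2u+1$, $u+3$, $3u+1$. The generated values are $1,4,4,3,3,0,1,4$. For the prefix $[0,7)$ with weight 1, the algorithm produces
$$T_1=(0,1,0,0,0),\qquad T_2=(0,1,0,1,1),\qquad T_3=(1,2,0,2,2).$$
The last table is the histogram of the first seven values.

### 4.2 RM7 Scheme

Affine hashing over one range [3] and quadratic signs over one range [5, 23] are both known to be tractable. All cosets of one subspace can share a single Walsh-Hadamard transform.

**Theorem 3.** *Let $B$ be a subspace and $S$ an affine subspace of $GF(2)^n$. Given $t$ weighted cosets of $B$, the row of their sum, restricted to $S$, can be computed in time $(t+W)(n+w)^{O(1)}$ with $O(t+W)+(n+w)^{O(1)}$ words.*

*Proof.* The nonempty intersections of the cosets with $S$ are again cosets of a common subspace. So we may assume that $S$ is the whole space.

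Let $H$ be the linear part of $h$, and apply Proposition 1 to $B_0=B\cap\ker H$. For each point $x$ of a coset of $B$, the total contribution of that coset to bucket $h(x)$ is $\gamma\mathbf 1_Z(x)(-1)^{q'(x)}$ times its weight. Cosets that miss $Z$ can be discarded.

The direction $Z_0$ of $Z$ contains $B_0$, since the sum in Proposition 1 is invariant under $B_0$. Choose a complement $K$ of $B_0$ in $B\cap Z_0$. Then $H$ is injective on $K$. Choose also a complement $C$ of $H(K)$ in $GF(2)^w$.

Each remaining coset has a representative $v\in Z$ with $h(v)\in C$, which linear algebra finds. If its weight is $\delta$, it contributes $\delta\gamma(-1)^{q'(v+u)}$ to bucket $h(v)+Hu$ for each $u\in K$, and nothing elsewhere. Write
$$q'(v+u)=q'(v)+q'(u)+q'(0)+\beta(v,u),$$
where $\beta$ is bilinear.

Take an array indexed by $C\times K^*$, where $K^*$ is the dual space. It has $W$ entries. For each coset, add $\delta\gamma(-1)^{q'(v)}$ to the entry $(h(v),\beta(v,\cdot)|_K)$. Apply the Walsh-Hadamard transform in the second index, and multiply entry $(c,u)$ by $(-1)^{q'(u)+q'(0)}$. The result is the content of bucket $c+Hu$. ∎

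Applying the theorem to one shape at a time processes a buffer of $W=N^{O(1)}$ boxes in time $W\lambda^{d+O(1)}$. A row therefore costs $\lambda^{d+O(1)}$ time per box.

## 5. STREAMS AND RANDOM SKETCHES

### 5.1 Applications of Interval-Input Sketches

**Application 1 ($L^1$-difference [9, 11]).** Suppose two vectors arrive as weighted intervals, which may overlap or be deleted. Their $L^1$-difference is $F_1$ of the stream in which the weights of the second vector are negated. The error of a histogram is a special case.

**Application 2 (earth mover's distance on a line).** For two multisets of equal size, this distance is the $L^1$-difference of their cumulative counts. Inserting or deleting a point is one interval update.

**Application 3 (spatial aggregates [24]).** For a changing collection of boxes, $F_0$ is the number of grid points in their union. Higher moments measure how heavily the boxes overlap.

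Both sketches below first replace each coordinate by many copies, so that no single coordinate carries much of $F_p$. Duplication was used for sampling in [14]. Here it costs almost nothing, because the copies of a range form a range.

### 5.2 Intervals

**Theorem 4.** *Fix $0<p<2$ and let $d=1$. In the model of Section 2.1, there is a linear sketch that uses $O(\epsilon^{-2}+\lambda^2)$ words, including seed and working memory, and $O(\lambda^2)$ worst-case time per interval. It returns $(1\pm\epsilon)F_p$ with probability at least $2/3$, in query time polynomial in $1/\epsilon$ and $\lambda$.*

The counters add up rescaled subsamples, as in precision sampling [2] and in sketches based on Lévy processes [22]. We read them with the log-cosine estimator of [17]. Sections 5.2.1 to 5.2.3 prove the theorem.

#### 5.2.1 The counters

Let $m$ be the least multiple of $\lambda$ that is at least $C(\epsilon^{-2}+\lambda^2)$, where $C$ is a large constant. Choose a prime $W\in[2m,4m]$. Let $D$ be the least power of two that is at least $Wm^{p/(2-p)}$.

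Replace each coordinate by $D$ consecutive copies. From now on $f$ is this stretched vector. Its length is $2^n=ND$, with $n=O(\lambda)$. Its moment is $F=DF_p$, and
$$|f_x|^p\le F/D\qquad\text{for all }x. \tag{4}$$

In every node $v$ of the dyadic tree, select a uniform point $x_v$, pairwise independently across nodes. One pairwise independent hash function per depth suffices, with $O(1)$ words and evaluation time [8]. If $v$ has height $j$, put
$$z_v=2^{j/p}f_{x_v}.$$

The counters form $\lambda$ groups of size $m/\lambda$. All groups use the same points $x_v$. Each group has its own independent copy of scheme (1), of depth $n+1$. In a given group, node $v=(\ell,a)$ has the label
$$\operatorname{lab}(v)=\pi_{\ell+1}(u_{\ell,a})=h\big((2a+1)2^{n-\ell}\big).$$
The second equality holds because left children inherit their parent's state. Different nodes use different arguments of $h$, so Theorem 1 applies to the labels. The counters of the group are
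$$Y_k=\sum_vz_v\big(\mathbf 1[\operatorname{lab}(v)=2k]-\mathbf 1[\operatorname{lab}(v)=2k+1]\big),\qquad0\le k<m/\lambda. \tag{5}$$

To process a buffer of $m$ intervals, run Algorithm 1 once per group. At depth $\ell$, a prefix $[0,b)$ contains the selected points of all nodes $a<b_\ell$. Their contribution to (5) is read from $T_\ell$. The prefix may also contain the selected point of node $b_\ell$, whose state is $\mathrm{cur}(b)$. This is checked in constant time.

The buffer thus costs $O(mn)$ per group, which is $O(\lambda^2)$ per interval in total. Groups are processed one at a time, so counters, buffers and tables take $O(m)$ words. The seeds take $O(\lambda^2)$ words.

#### 5.2.2 Mean and variance

For $s>0$, let $\hat\phi(s)$ be the average of $\cos(s^{1/p}Y)$ over all $m$ counters $Y$. Define
$$\psi(s)=\frac2W\sum_x\sum_{j=0}^n2^{-j}\Big(1-\cos\big((2^js|f_x|^p)^{1/p}\big)\Big).$$

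**Proposition 3.** *For every $s>0$,*
$$E\big(\hat\phi(s)-e^{-\psi(s)}\big)^2=O\big((1+\psi(s))/m\big).$$

*Proof.* First fix the points $x_v$. Put
$$\gamma_v=\frac2W\big(1-\cos(s^{1/p}z_v)\big)\in[0,4/W],\qquad\Gamma=\sum_v\gamma_v.$$
For distinct counters of one group, both $\exp(is^{1/p}Y_k)$ and $\exp(is^{1/p}(Y_k\pm Y_{k'}))$ are product tests. With independent uniform labels, their expectations would be $\prod_v(1-\gamma_v)$ and $\prod_v(1-2\gamma_v)$.

For $0\le y\le1/2$ we have $e^{-y-y^2}\le1-y\le e^{-y}$. Also $e^{-\Gamma}\sum_v\gamma_v^2\le4\Gamma e^{-\Gamma}/W$. The two products are therefore within $O(1/W)$ of $e^{-\Gamma}$ and $e^{-2\Gamma}$. Theorem 1 gives
$$E\cos(s^{1/p}Y_k)=e^{-\Gamma}+O(\lambda/m),$$
$$E\big[\cos(s^{1/p}Y_k)\cos(s^{1/p}Y_{k'})\big]=e^{-2\Gamma}+O(\lambda/m).$$

Covariances within a group are thus $O(\lambda/m)$, and so is the variance of a group average. The $\lambda$ groups are conditionally independent, so $\hat\phi(s)$ has conditional variance $O(1/m)$. Its squared bias relative to $e^{-\Gamma}$ is $O(\lambda^2/m^2)=O(1/m)$.

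Now let the points vary. We have $E\Gamma=\psi(s)$. Pairwise independence gives $\operatorname{Var}\Gamma\le\sum_vE\gamma_v^2\le4\psi(s)/W$. Since $|e^{-\Gamma}-e^{-\psi}|\le|\Gamma-\psi|$, the claim follows. ∎

The rate in Theorem 1 is essential here. An error of order $W^{-1/2}$ would bound the covariances only by about $\epsilon$, while we need about $\epsilon^2$.

#### 5.2.3 Recovering the moment

For $y>0$, let
$$\omega(y)=2\sum_{j\in\mathbb Z}\frac{1-\cos((2^jy)^{1/p})}{2^jy}.$$
Because $p<2$, the terms are bounded by geometric series in both directions. The term with $2^jy\in(1/2,1]$ is bounded below. Hence $c_1\le\omega(y)\le c_2$ for positive constants $c_1,c_2$. Moreover, for every $y>0$,
$$\int_0^1\omega(2^ry)\,dr=\frac2{\ln2}\int_0^\infty\frac{1-\cos(v^{1/p})}{v^2}\,dv=:\kappa. \tag{6}$$

Put $\mu(s)=sF/W$. We claim that, when $\mu(s)\le8/c_1$,
$$\psi(s)=\frac sW\sum_{x:f_x\ne0}|f_x|^p\,\omega(s|f_x|^p)-\Delta,\qquad0\le\Delta=O(1/m). \tag{7}$$
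Here $\Delta$ consists of the terms with $j<0$ or $j>n$. Let $y=s|f_x|^p$. By (4), $y=O(m^{-p/(2-p)})$. The terms with $j<0$ in the inner sum defining $\psi$ would add $O(y^{2/p})=O(y/m)$. Their total contribution is $O(\mu(s)/m)$. The terms with $j>n$ would add at most $2^{1-n}$ per coordinate, for a total of at most $4/W$. This proves (7). In the same range it follows that
$$c_1\mu(s)-O(1/m)\le\psi(s)\le c_2\mu(s). \tag{8}$$

*Finding the scale.* Suppose $f\ne0$, so that $1\le F\le2^nN^p$. Scan the powers of two from below $1/(2^nN^p)$ up to $4W/c_1$. Let $s^*$ be the first with $\hat\phi(s^*)<1/2$. If there is none, output zero; this is what happens when $f=0$.

There are $O(\lambda)$ scales. By Proposition 3, with probability $1-O(\lambda/m)$, every scanned $s$ with $\mu(s)\le4/c_1$ satisfies $|\hat\phi(s)-e^{-\psi(s)}|\le0.1$. In that event, (8) shows that the scan stops no later than the scale with $\mu\in(2/c_1,4/c_1]$. It cannot stop while $\psi\le1/2$. Hence
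$$1/(2c_2)\le\mu(s^*)\le4/c_1. \tag{9}$$

*The estimate.* Define
$$\hat\psi(s)=-\ln\max\{\hat\phi(s),\,e^{-8c_2/c_1}\}.$$
Draw independent uniform $r_1,\dots,r_m\in[0,1)$, put $s_k=2^{r_k}s^*$, and compute
$$\hat F=\frac W{\kappa m}\sum_{k=1}^m\frac{\hat\psi(s_k)}{s_k}.$$

To analyze this, first replace $s^*$ by a fixed power of two satisfying (9). By (8), $e^{-\psi(s_k)}\ge e^{-8c_2/c_1}$. The truncated logarithm is Lipschitz, so Proposition 3 gives $E(\hat\psi(s_k)-\psi(s_k))^2=O(1/m)$. Since $W/s_k=O(F)$, replacing $\hat\psi$ by $\psi$ changes $\hat F$ by $O(F/\sqrt m)$ in root mean square.

After this replacement, $\hat F$ is an average of $m$ independent terms of size $O(F)$. By (6) and (7), each has mean $F+O(F/m)$. Therefore $E(\hat F-F)^2=O(F^2/m)$.

Only $O(1)$ powers of two satisfy (9). Chebyshev's inequality and a union bound over them show that, for the actual $s^*$,
$$\Pr[|\hat F-F|>\epsilon F]=O(\lambda/m)+O(1/(\epsilon^2m)).$$
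This is below $1/3$ for large $C$. The output is $\hat F/D$.

Finally, all counters, scales and reciprocals of scales are $N^{O(1)}$. Keeping $O(\lambda)$ fractional bits in the weights $2^{j/p}$, the $r_k$ and the query arithmetic changes each $\hat\phi$ by at most $1/m$, and $\hat F$ by a negligible amount. Beyond emptying the buffers, a query evaluates $O(m^2)$ cosines. This completes the proof of Theorem 4. ∎

### 5.3 Boxes

Put $\theta=0$ for $p\le2$, and $\theta=1-2/p$ for $p>2$.

**Theorem 5.** *Fix $p\ge0$ and $d\ge1$. In the model of Section 2.1, there is a linear sketch with space and query time $\epsilon^{-2}N^{d\theta}\lambda^{O(1)}$, and worst-case time $\lambda^{d+O(1)}$ per box. It returns $(1\pm\epsilon)F_p$ with probability at least $2/3$.*

We combine subsampling by frequency scale [13] with Ganguly's Taylor polynomial estimator [10]. The task is to make them work with only the randomness that Theorem 3 supports.

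*Proof.* Assume $\epsilon\le1/8$. Let $L=C\lambda$, and let $m$ be the least power of two that is at least $C'L^4/\epsilon^2$, for large integer constants $C,C'$. Add a coordinate of length $m$ that every box covers fully. The new vector $f$ has $2^n=mN^d$ coordinates, with $n\le L$. Its moment is $F=mF_p$, and each nonzero coordinate satisfies $|f_x|^p\le F/m$.

For each of $O(\lambda)$ rates $\rho=1,\frac12,\frac14,\dots$, let $S$ be the zero set of a random affine map to $\log_2(1/\rho)$ bits. Points belong to $S$ pairwise independently, with probability $\rho$. Put $K=LmN^{d\theta}$, and let $W$ be the least power of two that is at least $10^6L^2K$. Maintain $O(L)$ independent rows of $f|_S$, each of width $W$. For each row, also maintain its restrictions to the $2n$ sets obtained by fixing one bit of $x$. Theorem 3 gives the stated space and update time.

We first assume a guess $F'\ge F$, with $F'=O(mN^{d+p})$, and estimate $F$ within $\epsilon F'$.

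*Step 1: smooth frequency classes.* Let $\Phi$ be the standard normal distribution function. For $-1\le j\le\lambda$, put $g_j(0)=0$ and, for $y\ne0$,
$$g_j(y)=|y|^p\big[\Phi(L(\log_2|y|-j))-\Phi(L(\log_2|y|-j-1))\big].$$
These functions are nonnegative. Their sum telescopes to $(1\pm2^{1-L})|y|^p$ for $1\le|y|\le N$. So it suffices to estimate each $\sum_xg_j(f_x)$.

Fix $j$ and put $T=2^j$. Outside $T/2\le|y|\le4T$ we have $g_j(y)\le2^{-L}|y|^p$. In particular, $g_j(f_x)=O(T^p)$ for all $x$. If $m(T/2)^p>F'$, no coordinate reaches $T/2$, and we estimate this class by zero. Otherwise we use the largest rate $\rho\le m(T/2)^p/F'$.

*Step 2: sampling.* The variable $\rho^{-1}\sum_{x\in S}g_j(f_x)$ has the desired mean. Its variance is $O(T^pF/\rho)=O(F'^2/m)$. The expected number of $x\in S$ with $|f_x|\ge T/5$ is $O(m)$. We also have
$$E\sum_{x\in S}\min(f_x^2/T^2,1)\le mN^{d\theta}.$$
For $p\le2$, this holds because the left side is at most $\rho F/T^p\le m$. For $p>2$, Hölder's inequality bounds it by $(\rho2^n)^\theta(\rho F/T^p)^{2/p}\le mN^{d\theta}$.

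Thus, except with probability $O(1/L)$, three things hold. The sampling error is $O(F'\sqrt{L/m})$. Only $O(Lm)$ sampled coordinates reach $T/5$. Finally,
$$\sum_{x\in S}\min(f_x^2,T^2)\le KT^2. \tag{10}$$
Fix such an $S$.

*Step 3: rough values.* Put $\eta=T/(100L)$. By (10), at most $K$ sampled coordinates exceed $T$ in absolute value. In one row, a given $x\in S$ collides with another of these with probability at most $K/W$. The remaining coordinates contribute an error of variance at most $KT^2/W$. So the row estimates $f_x$ within $\eta$ with probability at least $0.9$. Taking medians over $O(L)$ rows gives values $y_x$ with $|y_x-f_x|\le\eta$ for all $x\in S$, except with probability $1/L$.

Let $A=\{x\in S:|y_x|\ge T/4\}$. Its members satisfy $|f_x|\ge T/5$, and they can be listed without scanning $S$. Consider any sampled $x$ with $|f_x|\ge T/5$. By the same estimates and a union bound, with probability at least $0.9$ the other coordinates contribute less than $T/10$ in absolute value to each of the $2n$ restrictions of its bucket. Comparing the two restrictions for each bit then reveals $x$. Decoding every bucket of $O(L)$ rows therefore gives a list containing $A$, except with probability $1/L$.

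Put $r=f|_S-y\mathbf 1_A$. On $S$ we have $|r_x|\le\min(|f_x|,T)$, so $\|r\|_2^2\le KT^2$. On $A$ we have $|r_x|\le\eta$.

Let $A'=\{x\in A:|y_x|\le5T\}$, so that $|A'|=O(Lm)$. A sampled coordinate outside $A'$ has $|f_x|<T/2$ or $|f_x|>4T$. Omitting all such coordinates changes the sampled sum by at most $\rho^{-1}2^{-L}F$. This is negligible for large $C$, since $\rho^{-1}=O(N^{d+p})$.

*Step 4: removing the bias.* Use $L$ rows not used in Step 3. By linearity we can subtract $y\mathbf 1_A$ and obtain rows of $r$. They give estimates $R_i(x)=r_x+e_i(x)$, independent for different $i$. By Proposition 2, the covariance matrix $\Sigma$ of each $e_i$ has norm at most $2KT^2/W\le\eta^2$.

For $x\in A'$, the function $g_j$ extends analytically to the disc of radius $\tau=T/(16L)$ about $y_x$. On this disc the arguments of $\Phi$ have imaginary part at most 1 in absolute value, so $|g_j|=O(T^p)$. By Cauchy's estimate, the Taylor coefficients at $y_x$ satisfy $|c_{x,k}|=O(T^p\tau^{-k})$. Define
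$$Q=\sum_{k=0}^LQ_k,\qquad Q_k=\sum_{x\in A'}c_{x,k}\prod_{i=1}^kR_i(x).$$
Since $\eta/\tau<1/4$,
$$EQ=\sum_{x\in A'}g_j(f_x)+O(2^{-L}T^p|A'|).$$

Expand the product in $Q_k$ according to the set $J\subseteq\{1,\dots,k\}$ of factors that contribute $e_i$. Terms with different $J$ are uncorrelated. For nonempty $J$, the covariance matrix of $\big(\prod_{i\in J}e_i(x)\big)_x$ is the entrywise $|J|$th power of $\Sigma$. This is a principal submatrix of $\Sigma^{\otimes|J|}$, so its norm is at most $\eta^{2|J|}$. Consequently,
$$\operatorname{Var}Q_k\le2^k\eta^{2k}\sum_{x\in A'}c_{x,k}^2=O(8^{-k}T^{2p}Lm).$$
Summing standard deviations shows that $Q/\rho$ has standard deviation $O(F'\sqrt{L/m})$. Hence $Q/\rho$ estimates $\sum_xg_j(f_x)$ within $O(F'L/\sqrt m)$, except with probability $O(1/L)$.

*Step 5: combining classes and guesses.* Add the estimates for the $\lambda+2$ classes. For large $C$ and $C'$, the total error is at most $\epsilon F'$ with probability at least $3/4$.

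Try the $O(\lambda)$ powers of two as guesses $F'$, in decreasing order from an upper bound on $F$ down to 1. With the median of $O(\log\lambda)$ independent sketches, all guesses $F'\ge F$ succeed together with probability at least $2/3$. Stop at the first guess whose estimate is at least $F'/4$, and output zero if there is none.

If $F>0$, the search stops no later than the smallest guess that is at least $F$. When it stops, $F\ge F'/4-\epsilon F'\ge F'/8$. The error is then at most $8\epsilon F$. Divide the estimate by $m$ and rescale $\epsilon$. ∎

## 6. CONCLUSIONS

Range updates need not take time proportional to the size of the sketch. For intervals and fixed $0<p<2$, a short-block version of Nisan's generator gives $O(\log^2N)$ update time, using the space of an optimal point-update sketch plus $O(\log^2N)$ words. For boxes in fixed dimension, RM7 signs give polylogarithmic update time for every fixed moment, with a polylogarithmic overhead in space.

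The bounds are asymptotic, and we have not evaluated them experimentally. It remains open whether the space overhead for boxes can be removed while keeping the update time polylogarithmic.
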